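# Gain, Phase, and Size: Worst-Case Disturbance Amplification in Certified Multi-Converter Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized gain and phase conditions certify the small-signal stability of any number of converters from one network parameter, the generalized short-circuit ratio (gSCR). This paper asks whether the response of an individual converter is also bounded independently of the system size. We consider RL networks with an identical R/X ratio, an infinite bus, and ${\rm gSCR}\ge g$. The size $\rho$ is the ratio of the total capacity to the smallest converter capacity. At a given frequency, the numerical ranges of the rescaled converter admittances are confined to a compact convex set that contains $0$ and avoids $(-\infty,-g]$. We prove that the worst-case amplification of an upstream voltage disturbance is $\rho^\alpha$ up to constant factors, and we find $\alpha$ in closed form. A gain bound $\kappa g$ with $\kappa<1$ gives $\alpha=(1-\sqrt{1-\kappa})/2$ and the explicit bound $\rho^\alpha/(1-\kappa)$. A phase margin $\delta<90^\circ$, with a finite gain limit of at least $2g\cos\delta$, gives $\alpha=(1-\sin\delta)/2$. The exponent vanishes exactly when the set enforces passivity of the rescaled admittances.

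**Index Terms:** Decentralized stability conditions, disturbance amplification, generalized short-circuit ratio, numerical range, power converters, string stability.

## I. Introduction

A power system with thousands of converters is hard to assess through one closed-loop model, so it is attractive to impose conditions on each converter separately. Passivity is such a condition, but practical converters violate it at low frequencies. Huang *et al.* [1] replaced it by a choice, at each frequency, between a gain condition and a phase condition. When the lines have an identical R/X ratio, their test involves the network only through the gSCR of [2]. The number of converters does not appear.

This test has since been refined using Davis–Wielandt shells [3], scaled relative graphs [4], and matrix multipliers [5], [6]; see the survey [7]. These certificates rest on quadratic inequalities summed over all converters. They therefore control a mean square of the responses. Voltage limits and protection, however, act on each converter individually. For $N$ equal converters, a mean-square bound allows one of them to see a response of order $\sqrt N$. It is natural to ask how much of this growth can occur in a certified system, and how the answer depends on the gain and phase margins. To our knowledge, this question has not been studied.

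The closest control literature concerns string stability [8] and its extension to general networks [9]. Length-independent bounds are known for chains of identical masses with suitable passive couplings [10], [11]. For multi-converter systems, Ref. [12] relates grid strength to performance limits caused by nonminimum-phase zeros. These works do not determine the worst case over all networks of a given strength.

Our tools come from the $L^p$ theory of symmetric Markov generators. The Stroock–Varopoulos inequality [13] transfers a spectral gap from $L^2$ to $L^p$. Liskevich and Perelmuter [14] found the optimal sector for the $L^p$ numerical range; see also [15]. For identical scalar devices, these two results yield our gain and phase upper bounds, respectively, with an arbitrarily small loss in the exponent. The parabola that appears below is familiar from $L^p$ spectra on hyperbolic manifolds [16]. Truncated power test functions go back to Moser [17], and our extremal network is modeled on Hardy's inequality [18]. The logarithmic bound in the passive case is a network analogue of torsion function estimates such as [19].

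This paper determines the exact worst-case growth rate for networks with an identical R/X ratio. The upper bound treats gain and phase jointly, allows heterogeneous $2\times2$ admittances with arbitrary steady-state angles, and has no loss in the exponent. One radial feeder with identical converters attains the rate in every case. For identical, aligned converters, we obtain the exponent from the eigenvalues of the single-converter model. It is positive at zero frequency for every loaded converter that regulates both active and reactive power, so no improved certificate can remove the growth.

Section II sets up the model, and Section III introduces a margin that combines gain and phase. Section IV states the main bounds. Section V treats given converter models and the operating point. Section VI compares the results with passivity and mean-square analysis, and Section VII concludes. Proofs are in the appendices.

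*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector. We write ${\rm He}\,A=(A+A^*)/2$ and $W(A)=\{x^*Ax:\|x\|=1\}$. Square roots have nonnegative real part. Inequalities between real vectors are entrywise, and $x_+=\max\{x,0\}$.

## II. Modeling of Disturbed Multi-Converter Systems

We use the model of [1] and add disturbance inputs. Every line has the R/X ratio $\epsilon>0$, so its admittance is its susceptance multiplied by

$$F(s)=\begin{bmatrix}s/\omega_0+\epsilon&-1\\1&s/\omega_0+\epsilon\end{bmatrix}^{-1}.$$

Kron reduction leaves the converter nodes $1,\dots,N$ and the infinite bus, Node $0$, joined by susceptances $b_{ik}=b_{ki}\ge0$. Let $\mathbf B\succ0$ be the resulting grounded Laplacian, and let $\mathbf S={\rm diag}(S_1,\dots,S_N)$ contain the converter capacities. The gSCR is the smallest eigenvalue of $\mathbf S^{-1}\mathbf B$. We assume throughout that ${\rm gSCR}\ge g>0$, that is,

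$$\sum_{0\le i<k\le N}b_{ik}(x_i-x_k)^2\ \ge\ g\sum_{i=1}^N S_ix_i^2\quad\text{for all real } x \text{ with } x_0=0.\tag{1}$$

The *capacity shares* and the *size* of the system are

$$\mu_i=\frac{S_i}{\sum_kS_k},\qquad \rho=\frac1{\min_i\mu_i}.$$

For equal capacities, $\rho=N$. We write $\mu\{\cdot\}$ for the total share of the converters with a stated property.

Converter $i$ has the admittance $\mathbf Y_i(s)$ in its local frame, and $R_i$ is the rotation by its steady-state angle. It injects the current perturbation $S_i(d_i-R_i\mathbf Y_iR_i^\top U_i)$. Here $U_i$ is its voltage perturbation and $d_i$ is a per-unit disturbance, caused for instance by fluctuating generation. The infinite bus has the voltage perturbation $U_0$.

As in [1], the *rescaled admittance* is $\widetilde{\mathbf Y}_i=\mathbf Y_iF^{-1}$. Fix a frequency $\omega$, and put

$$v_i=F(j\omega)U_i,\qquad A_i=R_i\widetilde{\mathbf Y}_i(j\omega)R_i^\top .$$

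Since $F$ commutes with rotations, the current balance reads

$$\sum_{k=0}^Nb_{ik}(v_i-v_k)+S_iA_iv_i=S_id_i,\qquad i=1,\dots,N.\tag{2}$$

The matrices $A_i$ and $\widetilde{\mathbf Y}_i(j\omega)$ have the same norm and numerical range. We study the two amplification factors

$$\Gamma=\sup_{d=0,\ \|v_0\|\le1}\ \max_{i\ge1}\|v_i\|,\qquad \Lambda=\sup_{v_0=0,\ \max_k\|d_k\|\le1}\ \max_{i\ge1}\|v_i\|,$$

which are set to $\infty$ if (2) is singular. Using $U$ in place of $v$ changes $\Gamma$ by at most the condition number of $F(j\omega)$, which does not depend on the size.

When $d=0$, the differences $v_i-v_0$ solve (2) with zero boundary value and inputs $-A_iv_0$. Hence

$$\Gamma\le1+\Lambda\max_i\|A_i\|.\tag{3}$$

**Example 1 (A tapered feeder).** Place $N$ converters of unit capacity on a path. Line $k$ joins Nodes $k$ and $k+1$, where Node $N+1$ stands for the infinite bus. The susceptances are

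$$c_k=2k(2k-1)g\quad(k<N),\qquad c_N=(2N-1)g.\tag{4}$$

This feeder has ${\rm gSCR}=g$ for every $N$. To see this, let $x_1=1$, $x_{k+1}=\frac{2k-1}{2k}x_k$ for $k<N$, and $x_{N+1}=0$. By induction, $\sum_{l\le k}x_l=(2k-1)x_k$. Thus $c_k(x_k-x_{k+1})=g\sum_{l\le k}x_l$ for $k\le N$, which gives $\mathbf Bx=gx$. By the Perron–Frobenius theorem, a positive eigenvector of $\mathbf B$ belongs to its smallest eigenvalue.

## III. A Mixed Gain-Phase Margin

### A. The stability conditions

**Lemma III.1** ([1, Corollary IV.2]). *Let the $\widetilde{\mathbf Y}_i$ be real, rational, proper, and stable. The interconnection is stable if, at each $\omega\in[0,\infty]$, one of the following holds:*

*i) $\|A_i\|<g$ for all $i$;*

*ii) all $A_i$ are sectorial, and their phases lie in a common interval $[\phi_-,\phi_+]\subset(-\pi,\pi)$ of width less than $\pi$.*

Condition ii) says that each $W(A_i)$ consists of nonzero numbers with arguments in $[\phi_-,\phi_+]$.

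We call a set $\Omega\subset\mathbb C$ *admissible* if it is compact and convex, contains $0$, and does not meet $(-\infty,-g]$. Under either condition of Lemma III.1, the convex hull of $0$ and all the $W(A_i)$ is admissible.

### B. The margin and the amplification exponent

The *margin* and the *amplification exponent* of an admissible set are

$$\eta(\Omega)=\min_{z\in\Omega}\ {\rm Re}\sqrt{1+z/g}\ \in(0,1],\qquad \alpha(\Omega)=\frac{1-\eta(\Omega)}2\in[0,\tfrac12).\tag{5}$$

The level curves of ${\rm Re}\sqrt{1+z/g}$ are parabolas with focus $-g$ that enclose the ray $(-\infty,-g]$. The margin identifies the first of them that touches $\Omega$.

**Lemma III.2 (Properties of the margin).** *Let $\Omega$ be admissible.*

*i) If $0<\eta\le\eta(\Omega)$, there is a real $t$ with $\eta^2(1+t^2)\le1$ and*

$${\rm Re}\,[(1-jt)(1+z/g)]\ge\eta^2(1+t^2)\quad\text{for all }z\in\Omega.$$

*ii) If $\Omega=\{|z|\le\kappa g\}$ with $\kappa<1$, then $\eta(\Omega)=\sqrt{1-\kappa}$.*

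*iii) Let $\Omega=\{re^{j\phi}:0\le r\le K,\ \phi\in[\phi_-,\phi_+]\}$, with the interval as in Lemma III.1. Suppose that the phase margin $\delta=\pi-\max|\phi_\pm|$ is less than $\pi/2$. Then $\eta(\Omega)\ge\sin\delta$, with equality if $K\ge2g\cos\delta$.*

*iv) $\eta(\Omega)=1$ if and only if $\Omega$ lies in the closed right half-plane.*

*Proof:* Given in Appendix A.

## IV. Decentralized Amplification Bounds

The first bound requires one $2\times2$ matrix inequality per converter. It allows a matrix multiplier, in the spirit of [5], [6].

**Proposition IV.1 (General bound).** *Let $0<\eta<1$ and $\alpha=(1-\eta)/2$. Let $H$ be a Hermitian matrix with $q:=\eta^2(1+\|H\|^2)\le1$, and suppose that*

$${\rm He}\,[(I-jH)(I+A_i/g)]\succeq qI\quad\text{for all }i.\tag{6}$$

*Then (2) is nonsingular. For $v_0=0$, its solution satisfies*

$$\|v_i\|\le\frac{\mu_i^{-\alpha}}{4g\,\alpha^3\eta^{1/\alpha}}\ \max_k\|d_k\|.\tag{7}$$

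*Proof:* Given in Appendix B.

If all $W(A_i)$ lie in an admissible set $\Omega$, then Lemma III.2 i) supplies (6), with $H=tI$, for every $\eta\in(0,1)$ with $\eta\le\eta(\Omega)$. The constant in (7) is not optimized. Under the gain condition, a much smaller constant is available.

**Proposition IV.2 (Explicit bounds).** *Let $0<\kappa<1$ and $\alpha=(1-\sqrt{1-\kappa})/2$.*

*i) Suppose that ${\rm He}\,A_i\succeq-\kappa gI$ for all $i$, as is the case if $\|A_i\|\le\kappa g$. Then (2) is nonsingular, and*

$$\|v_i\|\le G_i\|v_0\|+\frac{G_i-1}{\kappa g}\max_k\|d_k\|,\qquad G_i=\frac{\mu_i^{-\alpha}}{1-\kappa}.\tag{8}$$

*Moreover, for $d=0$, $\|v_0\|=1$, and every $a>0$,*

$$\mu\{\|v_i\|\ge a\}\le[(1-\kappa)a]^{-1/\alpha}.\tag{9}$$

*ii) On the tapered feeder, if all $A_i$ equal one matrix with the eigenvalue $-\kappa g$, then*

$$\Gamma\ge\frac{N^\alpha}{\sqrt{1-\kappa}}.\tag{10}$$

*Proof:* Given in Appendix C.

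To evaluate (8), a converter owner needs only the common gain bound, the gSCR bound, and the converter's own capacity share. For $N$ equal converters with gain at most $\kappa g$, the worst value of $\Gamma$ lies between $N^\alpha/\sqrt{1-\kappa}$ and $N^\alpha/(1-\kappa)$. The upper value is attained at $N=1$.

The next result shows that (5) gives the exact exponent for every admissible set.

**Theorem IV.3 (Exact growth rate).** *Let $\Omega$ be admissible and $\alpha=\alpha(\Omega)$. Let $\Gamma^\star(\rho)$ and $\Lambda^\star(\rho)$ be the suprema of $\Gamma$ and $\Lambda$ over all systems (2) of size at most $\rho$ with ${\rm gSCR}\ge g$ and all $W(A_i)\subset\Omega$.*

*i) If $\Omega$ meets the open left half-plane, then $\alpha>0$. There are $c,C>0$, depending only on $\Omega$ and $g$, such that for all $\rho\ge1$,*

$$c\rho^\alpha\le\Gamma^\star(\rho)\le C\rho^\alpha,\qquad c\rho^\alpha\le\Lambda^\star(\rho)\le C\rho^\alpha.$$

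*For any prescribed $\omega\in(0,\infty)$, the lower bounds are achieved on tapered feeders by identical converters that satisfy Lemma III.1 at all frequencies.*

*ii) Otherwise $\Gamma^\star(\rho)=1$, and for every integer $\rho\ge1$,*

$$0.99+\tfrac14\ln\rho\ \le\ g\Lambda^\star(\rho)\ \le\ 1+\tfrac14\ln\rho.\tag{11}$$

*The upper bound in (11) holds for all real $\rho\ge1$.*

*Proof:* Given in Appendix D.

Together with Lemma III.2, the theorem gives Table I.

**Table I. Exact worst-case exponents**

| Requirement on every $\widetilde{\mathbf Y}_i(j\omega)$ | Exponent $\alpha$ |
|---|---|
| Passivity, ${\rm He}\,\widetilde{\mathbf Y}_i\succeq0$ | $0$ |
| Gain at most $\kappa g$, with $\kappa<1$ | $(1-\sqrt{1-\kappa})/2$ |
| Phase condition with margin $\delta<90^\circ$ and gain limit $K\in[2g\cos\delta,\infty)$ | $(1-\sin\delta)/2$ |

A gain ratio and a phase margin thus give the same exponent when $\kappa=\cos^2\delta$. For instance, $\kappa=3/4$ and $\delta=30^\circ$ both permit growth of order $\rho^{1/4}$.

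The upper bounds are also uniform in frequency. If a finite collection of converter models satisfies Lemma III.1, the margin of the convex hull of $0$ and their numerical ranges is continuous and positive on $[0,\infty]$. Its minimum can then be used at all frequencies.

**Example 2 (A network of identical lines).** The growth does not rely on the large susceptances in (4). Place unit converters on a binary tree with levels $0,\dots,n$, and tie each leaf to the infinite bus by two lines. Give every line the susceptance $b=g/(3-2\sqrt2)$. The positive vector with value $2^{-l/2}$ on level $l$ satisfies $\mathbf Bx\ge gx$, so ${\rm gSCR}\ge g$.

Take $A_i=-\frac34gI$ and $d=0$, and regard the infinite bus as level $n+1$. By (2), the ratio $y_l$ of the response on level $l+1$ to that on level $l$ obeys

$$2y_l=3-\frac{3g}{4b}-\frac1{y_{l-1}},\qquad y_{-1}=1.$$

This sequence decreases to the larger fixed point $y\approx0.8414$. Hence $\ln\Gamma/\ln N\to-\log_2y\approx0.249$, which is close to the worst-case exponent $1/4$.

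## V. Bounds for Given Converter Models

### A. Identical converters

Theorem IV.3 takes the worst case over a class of admittances. We now fix the converter model and take the worst case over networks only. We assume equal operating points and equal steady-state angles. This occurs, for example, when an ideal current load at each node absorbs the converter's steady-state output.

**Corollary V.1 (Identical, aligned converters).** *Let $A_i=A$ for all $i$, where $A$ is diagonalizable with eigenvalues $z_1,z_2\notin(-\infty,-g]$. Put*

$$\alpha_A=\max_{k\in\{1,2\},\ 0\le\tau\le1}\ \frac{1-{\rm Re}\sqrt{1+\tau z_k/g}}2 .$$

*The supremum of $\Gamma$ over networks of size at most $\rho$ with ${\rm gSCR}\ge g$ lies between two positive constant multiples of $\rho^{\alpha_A}$. The constants depend only on $A$ and $g$.*

*Proof:* Given in Appendix E.

Two common situations produce a negative real eigenvalue, so that the explicit bound (10) applies.

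First, suppose that a single converter is marginally stable at the short-circuit ratio $g_c<g$, with oscillation frequency $\omega_c$. Then $-g_c$ is an eigenvalue of $\widetilde{\mathbf Y}(j\omega_c)$, and (10) holds at $\omega_c$ with $\kappa=g_c/g$.

Second, suppose that the converter holds its power at $P+jQ\ne0$ in steady state, at the voltage phasor $V$. Its current is $(P-jQ)/\bar V$, whose linearization is a multiple of $\overline{\Delta V}$. Hence $\widetilde{\mathbf Y}(0)$ is a scaled reflection with eigenvalues $\pm\nu$, where

$$\nu=\sqrt{1+\epsilon^2}\;|P+jQ|/|V|^2.$$

For $g>\nu$, the bound (10) and the inequality $\alpha\ge\kappa/4$ give $\Gamma\ge N^{\nu/(4g)}$ at $\omega=0$. This holds whatever control design achieves the regulation.

**Example 3 (The grid-following converter of [1]).** The converter in [1, Example 2] is certified for ${\rm gSCR}>4$, with the gain condition used below its sectorial transition frequency. It is reported to be marginally stable at a network reactance of $0.295$ pu, so $g_c\approx3.39$. We take these values as describing one fixed admittance and choose $g=5$.

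The frequency $\omega_c$ lies in the band covered by the gain condition, because the phase condition excludes negative real eigenvalues. Table II bounds the worst-case peak of $\Gamma$ over this band. Its entries are evaluations of the formulas, not simulations. The exponent lies between $0.21$ and $0.28$.

**Table II. Worst-case amplification for $N$ equal converters at ${\rm gSCR}=5$**

| $N$ | Lower bound (10), $\kappa=0.678$ | Upper bound (8), $\kappa=0.8$ | Mean-square bound (13), $\kappa=0.8$ |
|---|---|---|---|
| $10^2$ | 4.7 | 17.9 | 41 |
| $10^3$ | 7.8 | 33.8 | 128 |
| $10^4$ | 12.9 | 63.8 | 401 |

### B. Existence of the operating point

The size also matters before linearization. With $V_0=1$, the voltage phasors of constant-power converters solve

$$\sum_{k=0}^Nb_{ik}(V_i-V_k)=(\epsilon+j)\,S_i\,\frac{P_i-jQ_i}{\bar V_i},\qquad P_i^2+Q_i^2\le1.\tag{12}$$

**Corollary V.2 (Operating point).** *If $g\ge\sqrt{1+\epsilon^2}\,(4+\ln\rho)$, then (12) has a solution with all $|V_i-1|\le\frac12$ for every choice of the powers. If $g<\sqrt{1+\epsilon^2}\,(1.98+\frac12\ln N)$, then for some choice of the powers, (12) has no solution on the tapered feeder.*

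*Proof:* Given in Appendix E.

When all power factors are allowed, the gSCR that guarantees an equilibrium is therefore of order $\ln\rho$. The two constants differ by a factor of about two, and we do not determine the optimal one.

## VI. Comparison With Passivity and Mean-Square Analysis

Let $\|A_i\|\le\kappa g$ and $d=0$, and write $\|x\|_\mu^2=\sum_i\mu_i\|x_i\|^2$. The usual small gain argument gives $\|v-v_0\|_\mu\le\kappa\|v\|_\mu$. Hence the mean-square response is bounded independently of the size, and

$$\Gamma\le1+\frac{\kappa}{1-\kappa}\sqrt\rho.\tag{13}$$

The exponent in (13) does not improve as the margin grows. Theorem IV.3 shows that the true exponent is always below $1/2$, and that it approaches $1/2$ only as the margin vanishes. By (9), large responses are confined to a small share of the capacity, which is why the mean square does not reveal them.

In [1, Section VII], the gain and phase conditions are shown to admit more converters than passivity of $\widetilde{\mathbf Y}_i$ does. Theorem IV.3 identifies the cost of this freedom. Among requirements of the form $W(\widetilde{\mathbf Y}_i)\subset\Omega$ with $\Omega$ admissible, only those that imply passivity give a size-independent bound on $\Gamma$.

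The cost can be offset by grid strength. If all gains are at most $K<g$, then (8) and $\alpha\le\kappa/2$ give

$$\Gamma\le\frac{\rho^{K/(2g)}}{1-K/g}.$$

A gSCR of order $\ln\rho$ therefore keeps $\Gamma$ bounded. By Section V-A, this order is also necessary in the worst case for converters that regulate both active and reactive power.

## VII. Conclusions

On networks with an identical R/X ratio, the decentralized gain and phase conditions give stability at every size, but they allow the response of an individual converter to grow as a power of the size. We determined the exact worst-case exponent for every admissible numerical-range requirement, with explicit two-sided bounds under the gain condition.

These are worst-case results, and a particular network may behave much better. For a fixed collection of different or misaligned converter models, our exponent is an upper bound that need not be attained. Finding the exact exponent in that case remains open, as does the extension to heterogeneous R/X ratios and to the equivalent networks of [1] that contain grid-forming dynamics.

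## Appendix A: Proof of Lemma III.2

i) Write $\zeta=x+jy=(a+jb)^2$ with $a\ge0$. Then

$$\eta^2-\frac{y^2}{4\eta^2}-x=(\eta^2-a^2)\Big(1+\frac{b^2}{\eta^2}\Big).$$

Thus $\mathcal P=\{\zeta:{\rm Re}\sqrt\zeta<\eta\}$ is the open convex set $\{x<\eta^2-y^2/(4\eta^2)\}$. It is disjoint from the convex set $1+\Omega/g$, so some nonzero linear functional has its supremum on $\mathcal P$ no larger than its infimum on $1+\Omega/g$.

A nonzero functional that is bounded above on $\mathcal P$ is a positive multiple of $x+ty={\rm Re}[(1-jt)\zeta]$ for some real $t$. The supremum of $x+ty$ on $\mathcal P$ is $\eta^2(1+t^2)$. This proves the inequality, and $z=0$ gives $\eta^2(1+t^2)\le1$.

The remaining parts use

$$2({\rm Re}\sqrt\zeta)^2=|\zeta|+{\rm Re}\,\zeta\ \ge\ 2\,{\rm Re}\,\zeta.\tag{14}$$

ii) By (14), $\eta(\Omega)\ge\sqrt{1-\kappa}$. Equality holds at $z=-\kappa g$.

iii) For $\zeta=1+re^{j\phi}$ with $r\ge0$, the quantity $|\zeta|+{\rm Re}\,\zeta$ is nondecreasing in $\cos\phi$. It is therefore smallest at $|\phi|=\pi-\delta$. There, the Cauchy–Schwarz inequality gives

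$$|\zeta|=\sqrt{(r-\cos\delta)^2+\sin^2\delta}\ \ge\ (r-\cos\delta)\cos\delta+\sin^2\delta.$$

Adding ${\rm Re}\,\zeta=1-r\cos\delta$ yields $|\zeta|+{\rm Re}\,\zeta\ge2\sin^2\delta$. Equality holds at $r=2\cos\delta$, that is, at $|z|=2g\cos\delta$.

iv) If $\Omega$ lies in the closed right half-plane, then (14) gives $\eta(\Omega)=1$. If $z\in\Omega$ has ${\rm Re}\,z<0$, then for small $\tau>0$ we have $\tau z\in\Omega$ and

$${\rm Re}\sqrt{1+\tau z/g}=1+\frac{\tau\,{\rm Re}\,z}{2g}+O(\tau^2)<1.\qquad\blacksquare$$

## Appendix B: Proof of Proposition IV.1

Put $p=1/\alpha>2$, $t=\|H\|$, and $\beta=1-q\in[0,1)$. Since $\eta=1-2/p$,

$$p-1-\frac{t^2(p-2)^2}4=\frac{p^2}4(1-\eta^2-t^2\eta^2)=\frac{p^2\beta}4.\tag{15}$$

For $T>0$, define $m(r)=\min\{r,T\}^{p-2}$ and $f(x)=m(\|x\|)x$, and let

$$\psi(r)=\begin{cases}\sqrt\beta\,r^{p/2},&0\le r\le T,\\ T^{p/2-1}(\sqrt\beta\,T+r-T),&r>T.\end{cases}$$

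Both $f$ and $\psi$ are Lipschitz and vanish at zero.

*Step 1: An inequality for each line.* We claim that for all $x,y\in\mathbb C^2$,

$${\rm Re}\,[(f(x)-f(y))^*(I-jH)(x-y)]\ge\big(\psi(\|x\|)-\psi(\|y\|)\big)^2.\tag{16}$$

Let $h=x-y\ne0$, $x_\tau=y+\tau h$, and $r=\|x_\tau\|$. For all but finitely many $\tau\in[0,1]$, we have $r\notin\{0,T\}$. At such $\tau$, put

$$e=x_\tau/r,\qquad a={\rm Re}(e^*h)=\frac{dr}{d\tau},\qquad h'=h-ae.$$

Then $\|h\|^2=a^2+\|h'\|^2$ and $\frac d{d\tau}f(x_\tau)=mh+rm'ae$. Since $h^*Hh$ and $e^*He$ are real,

$$E:={\rm Re}\Big[\Big(\frac{df(x_\tau)}{d\tau}\Big)^*(I-jH)h\Big]=m\|h\|^2+rm'a\,\big(a+{\rm Im}(e^*Hh')\big).$$

If $r>T$, then $m'=0$ and $E\ge ma^2=\psi'(r)^2a^2$. If $r<T$, then $rm'=(p-2)m$. Completing the square and using (15) gives

$$E\ge m\big[(p-1)a^2+\|h'\|^2-(p-2)t|a|\|h'\|\big]\ge\frac{p^2\beta}4ma^2=\psi'(r)^2a^2.$$

In both cases, $E\ge(\frac d{d\tau}\psi(r))^2$. Integrating over $[0,1]$ and applying the Cauchy–Schwarz inequality proves (16).

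*Step 2: Summation over the network.* Let $v$ solve (2) with $v_0=0$. Put $r_i=\|v_i\|$ and $D=\max_k\|d_k\|$. Condition (6) gives

$${\rm Re}\,[v_i^*(I-jH)A_iv_i]\ge-g\beta r_i^2 .$$

Multiply the $i$-th equation of (2) by $f(v_i)^*(I-jH)$, sum over $i$, and take real parts. By (16) and (1), the network terms sum to at least $g\sum_iS_i\psi(r_i)^2$. Since $\|I-jH\|=\sqrt{1+t^2}$ and $\|f(v_i)\|\le r_i^{p-1}$,

$$g\sum_i\mu_i\big[\psi(r_i)^2-\beta m(r_i)r_i^2\big]\le\sqrt{1+t^2}\,D\sum_i\mu_ir_i^{p-1}.$$

The bracket vanishes for $r_i\le T$. For $r_i=T+y$ with $y>0$, it equals

$$T^{p-2}\big[(1-\beta)y^2+2Ty(\sqrt\beta-\beta)\big]\ge qT^{p-2}y^2.$$

As $q\ge\eta^2\sqrt{1+t^2}$, we obtain, for every $T>0$,

$$g\eta^2T^{p-2}\sum_i\mu_i(r_i-T)_+^2\le D\sum_i\mu_ir_i^{p-1}.\tag{17}$$

For $D=0$, this forces $v=0$. Hence (2) is nonsingular.

*Step 3: The tail bound.* Define the finite number $M\ge0$ by $M^p=\sup_{a>0}a^p\mu\{r_i\ge a\}$. Then

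$$\sum_i\mu_ir_i^{p-1}\le\int_0^\infty(p-1)a^{p-2}\min\{1,(M/a)^p\}\,da=pM^{p-1}.$$

Choose $T=\eta a$ in (17). Since $r_i\ge a$ implies $r_i-T\ge2a/p$,

$$\frac{4g\eta^p}{p^2}\,a^p\mu\{r_i\ge a\}\le pDM^{p-1}.$$

Taking the supremum over $a$ gives $M\le p^3D/(4g\eta^p)$. Finally, $\mu_ir_i^p\le M^p$, which proves (7). ∎

## Appendix C: Proof of Proposition IV.2

Put $\eta=\sqrt{1-\kappa}$ and $p=1/\alpha=2/(1-\eta)$. Then $\kappa=4(p-1)/p^2=4\alpha(1-\alpha)$.

*Step 1: Reduction to a scalar problem.* The matrix $\mathbf M=\mathbf B-\kappa g\mathbf S$ is positive definite with nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse [20, Ch. 6]. Define

$$u=\mathbf M^{-1}\mathbf B\mathbf 1=\mathbf 1+\kappa g\,\mathbf M^{-1}\mathbf S\mathbf 1\ge\mathbf 1.$$

With $u_0=1$, this vector satisfies

$$\sum_{k=0}^Nb_{ik}(u_i-u_k)=\kappa gS_iu_i.\tag{18}$$

Let $v$ solve (2), and put $r_i=\|v_i\|$ and $D=\max_k\|d_k\|$. Multiplying (2) by $v_i^*/r_i$ and taking real parts gives

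$$\sum_{k=0}^Nb_{ik}(r_i-r_k)\le S_i(\kappa gr_i+D).$$

This inequality also holds, trivially, when $v_i=0$. Thus $\mathbf Mr\le r_0\mathbf B\mathbf 1+D\mathbf S\mathbf 1$, so

$$r_i\le r_0u_i+\frac{D(u_i-1)}{\kappa g}.$$

In particular, (2) is nonsingular. Both (8) and (9) will follow from

$$\mu\{u_i\ge a\}\le(\eta^2a)^{-p}\quad\text{for all }a>0,\tag{19}$$

because the choice $a=u_i$ gives $u_i\le G_i$.

*Step 2: The mean of $u$.* Multiply (18) by $u_i-1$, sum, and use (1). This gives $\|u-\mathbf 1\|_\mu\le\kappa\|u\|_\mu$. Hence

$$\sum_i\mu_iu_i\le\|u\|_\mu\le\eta^{-2}.\tag{20}$$

*Step 3: Proof of (19).* We may assume $a>\eta^{-2}$. Let $T=\eta a>1/\eta$, and let $\hat x$ denote the point of $[1/\eta,T]$ nearest to $x$. Define $\psi$ and $\Psi$ on $[1,\infty)$ by

$$\psi'(x)=\tfrac p2\,\eta^{p/2}\,\hat x^{p/2-1},\qquad \Psi'=(\psi')^2,\qquad \psi(1)=\Psi(1)=0.$$

On $[1,1/\eta]$ we have $\psi'=p\eta/2$. This gives $\psi(1/\eta)=1$ and $\kappa\Psi(1/\eta)=\eta+\eta^2$. On $[1/\eta,T]$ it follows that

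$$\psi(x)=(\eta x)^{p/2},\qquad \kappa\Psi(x)=\eta^px^{p-1}+\eta^2.$$

The function $\kappa x\Psi-\psi^2$ is continuously differentiable and equals $\eta^2x$ on $[1/\eta,T]$. On each of the two outer intervals, it is a quadratic with leading coefficient $-\eta^2(\psi')^2$. Therefore, for all $x\ge1$,

$$\kappa x\Psi(x)-\psi(x)^2=\eta^2\big[x-\psi'(x)^2(x-\hat x)^2\big].\tag{21}$$

By the Cauchy–Schwarz inequality, $(\psi(x)-\psi(y))^2\le(x-y)(\Psi(x)-\Psi(y))$. Multiplying (18) by $\Psi(u_i)$, summing, and using (1) thus gives

$$\sum_i\mu_i\psi(u_i)^2\le\kappa\sum_i\mu_iu_i\Psi(u_i).$$

With (21) and (20), this becomes

$$\sum_i\mu_i\,\psi'(u_i)^2(u_i-\hat u_i)^2\le\eta^{-2}.$$

If $u_i\ge a$, the factor multiplying $\mu_i$ is at least

$$\frac{p^2}4\eta^p(\eta a)^{p-2}\Big(\frac{2a}p\Big)^2=\eta^{2p-2}a^p.$$

This proves (19), and hence part i).

*Step 4: The lower bound.* On the tapered feeder, let $A_i=A$ and $Ax=zx$ with $\|x\|=1$. The vectors $v_k=\xi_kx$ solve (2) with $d=0$ and boundary value $\xi_{N+1}x$ if

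$$\xi_1=1,\qquad c_k(\xi_{k+1}-\xi_k)=z\sum_{l\le k}\xi_l\quad(k=1,\dots,N).\tag{22}$$

Hence $\Gamma\ge1/|\xi_{N+1}|$.

For $z=-\kappa g$, Step 1 gives $\xi_k=\xi_{N+1}u_k$, so all $\xi_k$ are positive. Put $w_k=\xi_k^{-1}\sum_{l\le k}\xi_l$. We show by induction that $w_k\ge(k-\alpha)/(1-\alpha)$ for $k\le N$. This holds for $k=1$. If it holds for some $k<N$, then, since $\alpha<1/2$,

$$\frac{\xi_{k+1}}{\xi_k}=1-\frac{\kappa w_k}{2k(2k-1)}\le1-\frac{4\alpha(k-\alpha)}{2k(2k-1)}\le1-\frac\alpha k.$$

Consequently $w_{k+1}=1+w_k\xi_k/\xi_{k+1}\ge1+k/(1-\alpha)$, as required.

The same inequalities give $\xi_N\le\prod_{k<N}(1-\alpha/k)\le N^{-\alpha}$. For the last line,

$$\frac{\xi_{N+1}}{\xi_N}=1-\frac{\kappa w_N}{2N-1}\le1-2\alpha=\eta.$$

Thus $\xi_{N+1}\le\eta N^{-\alpha}$, which proves (10). ∎

## Appendix D: Proof of Theorem IV.3

*Part i), upper bounds.* Lemma III.2 iv) gives $\alpha>0$. The upper bounds follow from Lemma III.2 i), Proposition IV.1, and (3), because $\|A_i\|\le2\max_{z\in\Omega}|z|$.

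*Part i), lower bounds.* Let $z\ne0$ attain the minimum in (5). Use the tapered feeder with $N=\lfloor\rho\rfloor$ and $A_i=zI$. Let $\xi$ solve (22), and put $\sigma_k=k^{-1}\sum_{l\le k}\xi_l$. For $k<N$,

$$\xi_{k+1}=\xi_k+\frac{z\,\sigma_k}{2g(2k-1)},\qquad \sigma_{k+1}=\sigma_k+\frac{\xi_{k+1}-\sigma_k}{k+1}.$$

The vector $X_k=[\xi_k\ \ \sigma_k]^\top$ therefore obeys

$$X_{k+1}=\Big(I+\frac Lk+E_k\Big)X_k,\qquad L=\begin{bmatrix}0&z/(4g)\\1&-1\end{bmatrix},\qquad\|E_k\|\le\frac{C_1}{k^2}.$$

Here and below, the constants depend only on $z/g$.

The eigenvalues of $L$ are $\lambda_\pm=(-1\pm\sqrt{1+z/g})/2$. They are distinct because $z\ne-g$, and their real parts are at most $-\alpha$. Hence

$$|1+\lambda_\pm/k|\le1-\frac\alpha k+\frac{|\lambda_\pm|^2}{2k^2}.$$

In the maximum norm of an eigenbasis of $L$, the $k$-th transition matrix thus has norm at most $\exp(-\alpha/k+C_2/k^2)$. Multiplying these bounds gives $\|X_N\|\le C_3N^{-\alpha}$. The last line then gives

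$$|\xi_{N+1}|\le|\xi_N|+|z||\sigma_N|/g\le C_4N^{-\alpha}.$$

Therefore $\Gamma\ge N^\alpha/C_4$, and (3) gives $\Lambda\ge(N^\alpha/C_4-1)/|z|$. Since $N\ge\rho/2$, this proves the bound for $\Gamma^\star$, and the bound for $\Lambda^\star$ when $\rho$ is large. For the remaining bounded range of $\rho$, the feeder with one converter gives $\Lambda^\star\ge1/|g+z|$.

*Part i), realization.* Fix $\omega>0$. We construct $\widetilde{\mathbf Y}(s)=y(s)I$ with $y(j\omega)=z$.

If $|z|<g$, take $y=z$ when $z$ is real. Otherwise take $y(s)=\pm|z|(a-s)/(a+s)$ with a suitable sign and $a>0$. The gain condition then holds at all frequencies.

If $|z|\ge g$, then $z$ is not a negative real number. Choose $a,b,c>0$ so that $y(s)=c\,[(1+as)/(1+bs)]^2$ equals $z$ at $j\omega$. Its phase stays in $(-\pi,\pi)$, so the phase condition holds at all frequencies.

*Part ii).* Now ${\rm He}\,A_i\succeq0$, so (8) holds for every $\kappa\in(0,1)$. As $\kappa\to0$, the exponent in (8) is $\kappa/4+O(\kappa^2)$. In the limit,

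$$\|v_i\|\le\|v_0\|+\frac{1+\frac14\ln(1/\mu_i)}g\,\max_k\|d_k\|.\tag{23}$$

This proves both upper bounds. The choice $A_i=0$ gives $\Gamma=1$.

On the tapered feeder with $A_i=0$ and equal unit inputs $d_i$, line $k$ carries the current of $k$ converters. Hence

$$\Lambda\ge\sum_{k=1}^N\frac k{c_k}=\frac1{2g}\Big(1+\sum_{k=1}^N\frac1{2k-1}\Big)\ge\frac{0.99+\frac14\ln N}g.\tag{24}$$

For the last inequality, note that $\sum_{k\le N}(2k-1)^{-1}-\frac12\ln N$ is decreasing, since $\ln(1+1/N)>2/(2N+1)$. Its limit is $\ln2+\gamma/2>0.98$, where $\gamma$ is Euler's constant. ∎

## Appendix E: Proofs of Corollaries V.1 and V.2

*Corollary V.1.* In an eigenbasis of $A$, the system (2) splits into two scalar systems with admittances $z_1$ and $z_2$. Each segment $[0,z_k]$ is admissible and has exponent at most $\alpha_A$. Theorem IV.3, applied with $A_i=z_kI$, gives the upper bound up to the condition number of the eigenbasis.

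If $\alpha_A>0$, let $k$ and $\tau>0$ attain the maximum. Use the tapered feeder with $g/\tau$ in place of $g$, and excite it along an eigenvector for $z_k$. The recursion (22) then depends only on $\tau z_k/g$, and the estimate in Appendix D gives $\Gamma\ge cN^{\alpha_A}$. If $\alpha_A=0$, a single converter on an increasingly strong line gives $\Gamma\to1$. ∎

*Corollary V.2.* For existence, we use a fixed-point formulation as in [21]. Applying (23) with $A_i=0$ gives

$$\mathbf B^{-1}\mathbf S\mathbf 1\le\frac{4+\ln\rho}{4g}\,\mathbf 1.$$

The solutions of (12) are the fixed points of

$$V\mapsto\mathbf 1+(\epsilon+j)\,\mathbf B^{-1}\mathbf S\,\big[(P_i-jQ_i)/\bar V_i\big]_{i=1}^N.$$

On the set $\{\max_i|V_i-1|\le\frac12\}$, each entry in brackets has modulus at most $2$. Since $\mathbf B^{-1}$ is entrywise nonnegative, the assumed bound on $g$ makes this continuous map send the set into itself. Brouwer's theorem gives a solution.

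For nonexistence, we use the branch-flow estimate underlying [22]. On the tapered feeder, choose the powers so that $(\epsilon+j)(P_i-jQ_i)=-\nu$, where $\nu=\sqrt{1+\epsilon^2}$. Suppose that a solution exists, and put $q_k=c_k{\rm Re}\,[\bar V_k(V_{k+1}-V_k)]$. Multiplying (12) by $\bar V_k$ gives $q_1=\nu$ and, for $k\ge2$,

$$q_k=\nu+q_{k-1}+c_{k-1}|V_k-V_{k-1}|^2.$$

Thus $q_k\ge k\nu$, and $|V_{k+1}|^2-|V_k|^2\ge2q_k/c_k\ge2\nu k/c_k$. Summing over $k$, with $V_{N+1}=1$, and using (24) yields

$$g\ge\nu\,\big(1.98+\tfrac12\ln N\big).$$

This contradicts the assumption on $g$. ∎
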